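# Optimal Gap and Sample Size for Persistence-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** The persistence-based clustering algorithm of Chazal, Guibas, Oudot and Skraba finds the correct number of clusters when a gap $g$ separates the prominent peaks of the density from the others. Given distances and density values at $n$ random points of an $m$-dimensional manifold, their guarantee requires $n$ of order $g^{-(m+1)}\log(1/g)$, however smooth the density is. We show that the same algorithm is in fact second-order accurate. For densities of smoothness $\beta\in(0,2]$ bounded below by $\lambda\ge 0$ on a connected space, it recovers the number of clusters and the upper parts of the basins of attraction from $O\big(g^{-m/\beta}(\lambda+g)^{-1}\log(1/g)\big)$ points. For densities with bounded Hessian, the exponent thus drops from $m+1$ to $m/2+1$. A single nearest-neighbor graph achieves these bounds for all $\beta$ and $\lambda$. We prove that no algorithm does better when $m\geq 2$, including the logarithmic factor.

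We also find the exact gap needed on an $\varepsilon$-sample of a $c$-Lipschitz density. The original analysis asks for $g>20c\varepsilon$. We show that $g>3c\varepsilon$ suffices in every length space, and that no algorithm can replace $3$ by a smaller constant.

**Key-words:** clustering, topological persistence, Rips graph, nearest-neighbor graph, sample complexity.

## 1 Introduction

Mode-seeking methods cluster a point cloud by assigning each point to a peak of the underlying density $f$. Hill-climbing in a neighborhood graph [12] does this cheaply, but it finds many spurious peaks. Chazal, Guibas, Oudot and Skraba [8] proposed to merge away the peaks whose *prominence*, in the sense of topological persistence, is below a threshold $\tau$. Their algorithm is now known as ToMATo.

Their main theorem [8, Theorem 4.8] concerns a tame $c$-Lipschitz density on a Riemannian manifold with positive convexity radius. The algorithm receives the pairwise distances and the values of $f$ at the sample points. Every peak is assumed to have prominence less than $d_1$ or at least $d_2$, and we call $g=d_2-d_1$ the *gap*. Suppose that the scale $\delta$ of the Rips graph is below the convexity radius and that the sample is $\delta/4$-dense in $\{f\ge c\delta\}$. Then every $\tau\in(d_1+2c\delta,\,d_2-3c\delta)$ gives the correct number of clusters. The clusters also agree with the basins of attraction above a certain level [8, Theorem 4.9]. Thus an $\varepsilon$-sample resolves gaps larger than $20c\varepsilon$, and about $g^{-(m+1)}\log(1/g)$ random points suffice in dimension $m$.

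This analysis rests on [7], and it has been extended in several directions. Eldridge, Belkin and Wang [9] proved convergence of the merge heights of the Rips graph. Rolle and Scoccola [14] studied the stability of persistence-based flattening. André, Li, Loiseaux and Oudot [1] treated vector-valued functions with a subadditive modulus of continuity $\omega$. They obtained the error $\omega(2\delta)$ for $\delta\ge2\varepsilon$, and quasi-minimax rates when the masses of balls are uniformly bounded below. Oudot and Waas [13] proved homotopical versions for Lipschitz functions. Andrianirina and Carrière [2] gave a multi-parameter version of the algorithm, with a guarantee for gaps larger than $16c\varepsilon$. In these approximation results the error is at best linear in the sampling radius. To our knowledge, the gap and the sample size that are necessary for counting clusters in the model of [8] have not been determined.

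Two other lines of work are related. When the values of $f$ are not given, the error of density estimation enters and the problem is a different one [3, 6, 10]. When they are given, together with coordinates in a cube on which the sampling density is bounded below, Bauer *et al.* [4] reconstruct a $\beta$-smooth function with uniform error $(\log n/n)^{\beta/m}$. By the stability of persistence, their estimator yields our upper rate in that special case, through a different algorithm. Lower bounds for reconstructing a function do not apply to the easier task of counting its prominent peaks.

**Our contributions.** We leave the algorithm unchanged and prove the following.

- *Second-order accuracy.* For densities of smoothness $\beta\le2$, an $\varepsilon$-sample resolves gaps of order $c\varepsilon^\beta$ (Theorem 4.8). No tameness, curvature bound or convexity radius is needed. For $\beta=1$ the condition is $g>3c\varepsilon$, and the theorem contains both main theorems of [8].
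- *Sample size.* On the $k$-nearest-neighbor graph with $k$ of order $\log n$, the algorithm succeeds once $n$ is of order $M\log M$ (Theorem 4.10), where $\lambda\geq 0$ is a lower bound on the density and
$$M=\frac{(c/g)^{m/\beta}}{\lambda+g}. \tag{1}$$
- *Optimality.* No algorithm improves the constant $3$ (Theorem 5.1). For $m\ge2$, no algorithm improves the order of the sample size, even to decide between one and two clusters (Theorem 5.2).

The second-order gain comes from a simple observation. The sample point nearest to $z$ may be lower than $z$ by $\varepsilon\|\nabla f(z)\|$. If the search ball is first slid uphill until $z$ lies on its boundary, this first-order loss disappears.

## 2 Mathematical Background

### 2.1 Length spaces and smooth densities

Throughout, $(\mathbb X,\mathrm d)$ is a length space, in which infinite distances are allowed. Every Riemannian manifold, with or without boundary, is such a space. We write $B(x,r)$ for the closed ball. The function $f:\mathbb X\to[0,\infty)$ has superlevel-sets $\mathbb F^\alpha=\{f\ge\alpha\}$. The point cloud $L\subseteq\mathbb X$ is finite and non-empty. It is an *$\varepsilon$-sample* of $\mathbb Y\subseteq\mathbb X$ if it meets $B(y,\varepsilon)$ for all $y\in\mathbb Y$. The *Rips graph* $R_\delta(L)$ joins the points of $L$ at distance at most $\delta$.

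**Definition 2.1** *Let $c>0$. For $0<\beta\le1$, $f$ is* $(\beta,c)$-smooth *if $|f(x)-f(y)|\le c\,\mathrm d(x,y)^\beta$ for all $x,y$. For $1<\beta\le2$, $f$ is* $(\beta,c)$-smooth *if $\mathbb X$ is a complete Riemannian manifold without boundary, $f$ is $C^1$, and*
$$\|\nabla f(\gamma(t))-P_t\nabla f(\gamma(0))\|\le ct^{\beta-1}$$
*for every unit-speed geodesic $\gamma$ and every $t\geq0$, where $P_t$ is parallel transport along $\gamma$.*

For instance, every $C^2$ density on a closed manifold is $(2,c)$-smooth for some $c$. We set $\kappa=1$ if $\beta\le1$ and $\kappa=3$ otherwise. For $\beta>1$, integration gives
$$\big|f(\gamma(t))-f(\gamma(0))-t\langle\nabla f(\gamma(0)),\gamma'(0)\rangle\big|\le ct^\beta/\beta. \tag{2}$$

For every $\beta$ we have $f(y)\le2f(x)+2cr^\beta$ whenever $\mathrm d(x,y)\le r$. This is clear for $\beta\le1$. For $\beta>1$, apply (2) in the direction $-\nabla f(x)$ and use $f\ge0$. This gives the Glaeser-type inequality $r\|\nabla f(x)\|\le f(x)+cr^\beta$, and (2) along a shortest path from $x$ to $y$ gives the claim. Using it for both $(x,y)$ and $(y,x)$, we get
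$$cr^\beta\le f(x)/4\quad\Longrightarrow\quad f(x)/4\le f\le3f(x)\ \text{ on }B(x,r). \tag{3}$$

### 2.2 Merge heights

Following [9], we encode 0-dimensional persistence by *merge heights*. Let $h_f(x,y)$ be the supremum, over all paths from $x$ to $y$, of the minimum of $f$ along the path. For a graph $G$ on $L$ with vertex values $\tilde f:L\to[0,\infty)$, define $h_G(u,v)$ in the same way from the paths of $G$ and the values $\tilde f$. Unless otherwise stated, $\tilde f=f|_L$. Both heights are set to $0$ when there is no path. Both satisfy
$$h(x,z)\ge\min\{h(x,y),h(y,z)\}. \tag{4}$$

### 2.3 Prominent peaks and their basins

Given points $p_1,\dots,p_K\in\mathbb X$, put
$$s_i=\max_{j\ne i}h_f(p_i,p_j),\qquad \ell(x)=\max_i h_f(x,p_i),$$
with $s_1=0$ if $K=1$. An index attaining the maximum in $\ell(x)$ is a *best index* of $x$. A partition $B_1,\dots,B_K$ of $L$ is *admissible* if $i$ is a best index of every point of $B_i$.

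**Definition 2.2** *Let $d_2>d_1\ge0$. The function $f$ is* $(d_1,d_2)$-separated with peaks $p_1,\dots,p_K$ *if $f(p_i)-s_i\ge d_2$ for all $i$, and $f(x)-\ell(x)\le d_1$ for all $x\in\mathbb X$.*

In [8], $f$ is tame and its *diagram* is called $(d_1,d_2)$-separated if every peak either has prominence less than $d_1$, or has prominence at least $d_2$ and height greater than $d_2$. Peaks of the second kind are *prominent*. For Morse $f$, the *basin* of a prominent peak consists of the points that reach it by following the gradient flow and then the successive merges of non-prominent peaks. The next lemma serves only to compare our statements with those of [8].

**Lemma 2.3** *Let $f$ be tame. If its diagram is $(d_1,d_2)$-separated, then Definition 2.2 holds with the prominent peaks, and for Morse $f$ every point in the basin of $p_i$ has best index $i$. Conversely, if Definition 2.2 holds with strict inequalities, then the diagram is $(d_1,d_2)$-separated with $K$ prominent peaks.*

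**Proof.** If two prominent peaks lie in one path component of $\mathbb F^t$, the younger is dead at level $t$, so both have height at least $t+d_2$. Together with $f(p_i)>d_2$, this gives $f(p_i)-s_i\ge d_2$. The generator of the component of $x$ in $\mathbb F^{f(x)-d_1}$ has prominence at least $d_1$, so it is prominent. Hence $\ell(x)\ge f(x)-d_1$.

Let $x$ be in the basin of $p_i$, and let $Z$ be a component of some $\mathbb F^t$ containing $x$ and $p_j$. The flow takes $x$ to a peak in $Z$. The generator of $Z$ is at least as prominent as $p_j$, so each non-prominent peak of $Z$ has been merged into another peak of $Z$. Therefore $p_i\in Z$, which shows $h_f(x,p_i)\ge h_f(x,p_j)$.

For the converse, the generators of the components of the $p_i$ at the levels $f(p_i)-d_2>s_i$ are $K$ distinct prominent peaks. Among any $K+1$ peaks, two share a best index, and by (4) the younger has prominence less than $d_1$. □

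## 3 Algorithm

We recall the algorithm of [8, Section 3]. Its input is a graph $G$ with vertex values $\tilde f$ and a threshold $\tau>0$. It visits the vertices by decreasing value and maintains a partition of the visited vertices into *entries*. The *root* of an entry is its first visited vertex. The step that visits $v$ takes place at *time* $t=\tilde f(v)$. We call an entry *mature* at time $t$ if its root has value at least $t+\tau$. The step is as follows.

1. If $v$ has no visited neighbor, it starts a new entry.
2. Otherwise $v$ joins the entry of its highest neighbor, and all immature entries adjacent to $v$ are merged with this entry. If the result is immature, it is merged with the entry adjacent to $v$ that has the highest root.

The output *clusters* are the final entries whose roots have value at least $\tau$. Let $r(x)$ be the root of the final entry containing $x$. We use the algorithm only through the following lemma.

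**Lemma 3.1** *Let $x\in L$.*

(i) *$h_G(x,r(x))>\tilde f(x)-\tau$.*

(ii) *If $r'\neq r(x)$ is the root of a final entry, then $h_G(r(x),r')\ge h_G(x,r')$. If moreover $x$ and $r'$ are connected in $G$, then $\tilde f(r(x))\ge h_G(x,r')+\tau$.*

**Proof.** A mature entry stays mature and is never merged with another mature entry, so its root is final. Every entry induces a connected subgraph. Furthermore, after each step every immature entry is a whole component of the visited subgraph. This follows by induction. If all entries adjacent to $v$ are immature, they are whole components and are all united with $v$. If one of them is mature, then $v$ and all the adjacent immature entries end up in a mature entry.

For (i), consider the entry of $x$ after the last step whose time exceeds $\tilde f(x)-\tau$. It is connected, and all its values exceed $\tilde f(x)-\tau$. It is mature at every later step, so its root is $r(x)$.

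For (ii), we may assume that $x$ and $r'$ are connected in $G$. They first become connected in the visited subgraph at a step of time $t=h_G(x,r')$. After that step the entry of $x$ does not contain $r'$, so it is not a whole component. It is therefore mature. Its root is $r(x)$, has value at least $t+\tau$, and is connected to $r'$ through visited vertices. □

## 4 Theoretical Guarantees

The next two definitions state what we want from the output and what we need from the graph.

**Definition 4.1** *Let $f$ be $(d_1,d_2)$-separated with peaks $p_1,\dots,p_K$. The output is* $\eta$-correct *if it consists of exactly $K$ clusters, which can be numbered $C_1,\dots,C_K$ so that:*

(a) *$C_i$ contains every $x\in L$ with $h_f(x,p_i)>s_i+\eta$;*

(b) *$C_i\cap\mathbb F^\alpha=B_i\cap\mathbb F^\alpha$ for every admissible partition and every $\alpha>s_i+d_1+\eta$.*

By Lemma 2.3, (b) with $\eta=\frac52c\delta$ is the conclusion of [8, Theorem 4.9], with merge levels floored at $0$.

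**Definition 4.2** *Let $a,b:[0,\infty)\to[0,\infty)$ be non-increasing. The graph $G$, with values $\tilde f$, is* $(a,b)$-faithful *if the following hold for all $x\in\mathbb X$, $u,v\in L$ and $t\ge0$:*

(F1) *some $w\in L$ has $\min\{h_f(x,w),\tilde f(w)\}\ge f(x)-a(f(x))$;*

(F2) *$h_f(u,v)\ge t$ implies $h_G(u,v)\ge t-a(t)$;*

(F3) *$h_f(u,v)\le t$ implies $h_G(u,v)\le t+b(t)$.*

When $\tilde f=f|_L$, the minimum in (F1) is just $h_f(x,w)$.

### 4.1 Overview of the results

**Result 1 (Theorem 4.8)** *If $L$ is an $\varepsilon$-sample of $\mathbb F^{c\varepsilon^\beta}$ and $g>(2\kappa+1)c\varepsilon^\beta$, then on $R_{2\varepsilon}(L)$ the output is $(\kappa+1)c\varepsilon^\beta$-correct for an explicit non-empty interval of thresholds.*

**Result 2 (Theorem 4.10)** *If $L$ consists of $n$ independent draws from $f$, and $k/\log n$ and $n/(kM)$ exceed suitable constants, then with high probability the output on the $k$-nearest-neighbor graph is $g/2$-correct for $\tau=(d_1+d_2)/2$.*

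Section 4.2 contains the geometric estimates, and Section 4.3 shows that faithful graphs give correct outputs. Sections 4.4 and 4.5 then prove that Rips graphs and nearest-neighbor graphs are faithful.

### 4.2 Scalar field analysis beyond first order

In this subsection $f$ is $(\beta,c)$-smooth and $\tilde f=f|_L$.

**Lemma 4.3** *For all $x,y$, we have $h_f(x,y)\ge\min\{f(x),f(y)\}-c\,(\mathrm d(x,y)/2)^\beta$.*

**Proof.** We may assume that the distance is finite. For $\beta\le1$, take paths whose lengths tend to $\mathrm d(x,y)$. Every point of a path lies within half its length of an endpoint, which gives the bound. For $\beta>1$, take a shortest geodesic and a point $z$ minimizing $f$ on it. If $z$ is an endpoint, there is nothing to prove. Otherwise the derivative of $f$ along the geodesic vanishes at $z$, and we apply (2) from $z$ to the nearer endpoint. □

**Lemma 4.4** *Let $\mathbb Y\subseteq\mathbb X$ and let $\varepsilon:\mathbb Y\to(0,\infty)$ be continuous. There is a continuous map $T:\mathbb Y\to\mathbb X$ such that, for every $z\in\mathbb Y$, the ball $D_z=B(T(z),\varepsilon(z))$ contains $z$, and*
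$$f(T(z))\ge f(z)-(\kappa-1)c\,\varepsilon(z)^\beta,\qquad h_f(z,y)\ge f(z)-\kappa c\,\varepsilon(z)^\beta\quad\text{for all }y\in D_z .$$

**Proof.** For $\beta\le1$, take $T(z)=z$ and use almost shortest paths. For $\beta>1$, write $\varepsilon=\varepsilon(z)$, $w=\|\nabla f(z)\|$ and $\theta=(2-2/\beta)c\varepsilon^{\beta-1}>0$. Define
$$T(z)=\exp_z\Big(\varepsilon\,\frac{\nabla f(z)}{\max\{w,\theta\}}\Big).$$
This map is continuous. It moves $z$ along a geodesic of length $s=\varepsilon\min\{1,w/\theta\}\le\varepsilon$, and $(\varepsilon-s)w\le\varepsilon\theta$. By (2) and Definition 2.1,
$$f(T(z))\ge f(z)+sw-c\varepsilon^\beta/\beta,\qquad\|\nabla f(T(z))\|\le w+c\varepsilon^{\beta-1}.$$
The first claim follows. For $y\in D_z$, applying (2) from $T(z)$ to $y$ gives
$$f(y)\ge f(T(z))-\varepsilon\|\nabla f(T(z))\|-\frac{c\varepsilon^\beta}{\beta}\ge f(z)-(\varepsilon-s)w-\Big(1+\frac2\beta\Big)c\varepsilon^\beta\ge f(z)-3c\varepsilon^\beta .$$
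Since $D_z$ is path-connected and contains $z$, the second claim follows. □

For $\beta\le1$ and constant radius, the next lemma is the usual chaining of nearby sample points, as in [7, 9].

**Lemma 4.5** *In the setting of Lemma 4.4, suppose that $L\cap D_z$ is a non-empty clique of $G$ for every $z\in\mathbb Y$. If $u,v\in L$ are joined by a path in $\mathbb Y$ on which $f\ge t$ and $\varepsilon\le\varepsilon_0$, then $h_G(u,v)\ge t-\kappa c\varepsilon_0^\beta$.*

**Proof.** Let $\gamma:[0,1]\to\mathbb Y$ be the path, and for $w\in L$ let $I_w=\{s:w\in D_{\gamma(s)}\}$. These finitely many closed sets cover $[0,1]$, with $0\in I_u$ and $1\in I_v$. As $[0,1]$ is connected, there is a sequence $u=w_0,\dots,w_l=v$ in which consecutive sets $I_{w_j}$ intersect. Consecutive vertices lie in a common ball $D_z$, so they are equal or adjacent. By Lemma 4.4, each has value at least $t-\kappa c\varepsilon_0^\beta$. □

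### 4.3 From merge heights to prominent peaks and basins

We work with merge heights directly, rather than through the bottleneck distance. This keeps the errors $a$ and $b$ apart and lets them depend on the level.

**Proposition 4.6** *Let $G$ be $(a,b)$-faithful and let $p_1,\dots,p_K\in\mathbb X$. Put $\sigma_i=s_i+b(s_i)$ if $K\ge2$, and $\sigma_1=0$ if $K=1$. Assume that*
$$f(p_i)-a(f(p_i))\ge\sigma_i+\tau\ \ \text{for all }i,\qquad \ell(x)-a(\ell(x))>\tilde f(x)-\tau\ \ \text{for all }x\in L. \tag{5}$$
*Then the algorithm outputs exactly $K$ clusters $C_1,\dots,C_K$, and for $x\in L$:*

(i) *if $t=h_f(x,p_i)$ satisfies $t-a(t)>\sigma_i$, then $x\in C_i$;*

(ii) *if $x\in C_i$ and $\ell(x)-a(\ell(x))>\sigma_i$, then $i$ is the only best index of $x$.*

**Proof.** Let $A_i=\{x:h_f(x,p_i)>s_i\}$ if $K\ge2$, and $A_1=\mathbb X$ if $K=1$. By (4), $i$ is the only best index of the points of $A_i$, so these sets are disjoint. Also by (4), $h_f(u,w)\le s_i$ when $u\in A_i$ and $w\notin A_i$. Hence (F3) gives
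$$h_G(u,w)\le\sigma_i\qquad\text{for }u\in L\cap A_i,\ w\in L\setminus A_i. \tag{6}$$

*There are at least $K$ clusters.* By (F1) and (5), there is $v_i\in L$ such that $h_f(p_i,v_i)$ and $\tilde f(v_i)$ are both at least $\sigma_i+\tau$. So $v_i\in A_i$, and its final entry $C_i$ is output. Let $r_i=r(v_i)$. Lemma 3.1(i) gives $h_G(v_i,r_i)>\sigma_i$, so $r_i\in A_i$ by (6). The $r_i$ are therefore distinct, and
$$h_G(r_i,r_j)\le\min\{\sigma_i,\sigma_j\}\qquad\text{for }i\ne j. \tag{7}$$

*There are at most $K$ clusters.* Otherwise two output roots $r\ne r'$ share a best index, say with $\ell(r)\le\ell(r')$. Then $h_f(r,r')\ge\ell(r)$, so (F2) and (5) give $h_G(r,r')>\tilde f(r)-\tau\ge0$. This contradicts Lemma 3.1(ii) with $x=r$.

*Location of the clusters.* Let $\theta_j=\min\{\ell(v_j)-a(\ell(v_j)),\,h_G(v_j,r_j)\}$. By (5) and Lemma 3.1(i), $\theta_j>\tilde f(v_j)-\tau\ge\sigma_j$. For $x\in L$ and $t=h_f(x,p_j)$, we have $h_f(x,v_j)\ge\min\{t,\ell(v_j)\}$. So (F2) and (4) give
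$$h_G(x,r_j)\ge\min\{t-a(t),\theta_j\}. \tag{8}$$

Under the hypothesis of (i), this shows $h_G(x,r_i)>\sigma_i\geq 0$. If $r(x)\ne r_i$, then by Lemma 3.1(ii) $r(x)$ is an output root with $h_G(r(x),r_i)>\sigma_i$. This contradicts (7).

Under the hypothesis of (ii), suppose that $j\ne i$ is a best index of $x$. Lemma 3.1(ii) and (8) give $h_G(r_i,r_j)\ge h_G(x,r_j)>\min\{\sigma_i,\sigma_j\}$. This again contradicts (7). □

**Corollary 4.7** *Let $f$ be $(d_1,d_2)$-separated, with $h_f\ge\lambda\ge0$ everywhere. Let $G$ be $(a,b)$-faithful with the exact values $f|_L$. Run the algorithm with values $\tilde f\geq 0$ such that $|\tilde f-f|\le\zeta$ on $L$, and put $\eta=a(\lambda)+b(\lambda)+2\zeta$. Then the output is $\eta$-correct whenever*
$$d_1+a(\lambda)+2\zeta<\tau\le d_2-\eta .$$

One may always take $\lambda=0$. If $\mathbb X$ is connected, one may take $\lambda=\inf f$.

**Proof.** Changing the values moves $h_G$ by at most $\zeta$, so $G$ with values $\tilde f$ is $(a+\zeta,b+\zeta)$-faithful. We apply Proposition 4.6 to this pair. We have $\sigma_i\le s_i+b(\lambda)+\zeta$, and (5) follows from Definition 2.2 and the bounds on $\tau$. Assertion (i) gives Definition 4.1(a). Now let $x\in L$ have $f(x)>s_i+d_1+\eta$, so that $\ell(x)>s_i+\eta$. If $x\in B_i$, then $x\in C_i$ by (i). If $x\in C_i$, then $x\in B_i$ by (ii). □

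### 4.4 Clustering in the Rips graph

**Theorem 4.8** *Let $f$ be $(\beta,c)$-smooth. Let $0<2\varepsilon\le\delta$ and $\alpha\ge c\varepsilon^\beta$, and let $L$ be an $\varepsilon$-sample of $\mathbb F^\alpha$. Then every graph $G$ with $R_{2\varepsilon}(L)\subseteq G\subseteq R_\delta(L)$ is $(a,b)$-faithful for the constants*
$$a=\kappa\alpha,\qquad b=c(\delta/2)^\beta .$$
*If $f$ is $(d_1,d_2)$-separated, the output is therefore $(a+b)$-correct for every $\tau\in(d_1+a,\ d_2-a-b]$.*

**Proof.** Apply Lemma 4.4 on $\mathbb Y=\mathbb F^a$ with constant radius $\varepsilon$. For $z\in\mathbb Y$ we have $f(T(z))\ge\kappa\alpha-(\kappa-1)\alpha=\alpha$, so $D_z$ meets $L$. As $D_z$ has diameter at most $2\varepsilon$, the intersection is a clique.

Lemma 4.4 now gives (F1) when $f(x)\ge a$. Lemma 4.5, applied to paths at levels increasing to $t$, gives (F2) when $t>a$. In the remaining cases both properties are trivial, since merge heights are non-negative. Lemma 4.3, applied to each edge of a path of $G$, gives $h_f\ge h_G-b$ on $L\times L$. This is (F3). The last assertion is Corollary 4.7. □

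Taking $\delta=2\varepsilon$ and $\alpha=c\varepsilon^\beta$ gives Result 1. The required gap is $g>3c\varepsilon$ for Lipschitz densities, and $g>7c\varepsilon^2$ for densities whose Hessian is bounded by $c$.

Taking $\beta=1$, $\varepsilon=\delta/4$ and $\alpha=c\delta$ gives exactly the sampling event used in [8, Theorems 4.8 and 4.9]. On that event, the range of thresholds grows from $(d_1+2c\delta,\,d_2-3c\delta)$ to $(d_1+c\delta,\,d_2-\frac32c\delta]$, and $\eta$ decreases from $\frac52c\delta$ to $\frac32c\delta$.

For general $\beta$, the union bound of [8, Lemma 4.3] gives a probabilistic statement. Let $f$ be a density with respect to a Borel measure $\mu$. Let $\mathcal N_r(\mathbb Y)$ be the least number of balls of radius $r$ covering $\mathbb Y$, and let $\mathcal V_r(\mathbb Y)=\inf_{y\in\mathbb Y}\mu(B(y,r))$.

**Corollary 4.9** *Let $f$ be a $(\beta,c)$-smooth, $(d_1,d_2)$-separated density, and let $L$ consist of $n$ independent draws from $f$. Let $\varepsilon>0$ and $\alpha=4c\varepsilon^\beta$. With probability at least*
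$$1-\mathcal N_{\varepsilon/4}(\mathbb F^\alpha)\,e^{-nc\varepsilon^\beta\mathcal V_{\varepsilon/2}(\mathbb F^\alpha)},$$
*the output on $R_{2\varepsilon}(L)$ is $13c\varepsilon^\beta$-correct for all $\tau\in(d_1+12c\varepsilon^\beta,\ d_2-13c\varepsilon^\beta]$.*

**Proof.** Cover $\mathbb F^\alpha$ by $\mathcal N_{\varepsilon/4}(\mathbb F^\alpha)$ balls of radius $\varepsilon/2$ centered in $\mathbb F^\alpha$. By (3), $f\ge c\varepsilon^\beta$ on each of them. With the stated probability all of them meet $L$. Then $L$ is an $\varepsilon$-sample of $\mathbb F^\alpha$, and Theorem 4.8 applies. □

### 4.5 Clustering in the nearest-neighbor graph

The best Rips scale depends on the unknown density, and it is dictated by the most sparsely sampled region. Nearest-neighbor graphs avoid both problems. We assume that, for some $m\ge1$, $A\ge1$ and $\varrho\in(0,\infty]$,
$$A^{-1}r^m\le\mu(B(x,r))\le Ar^m\qquad\text{for all }x\in\mathbb X,\ 0<r\le\varrho. \tag{9}$$
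This holds for the volume measure on $\mathbb R^m$ and on compact $m$-manifolds.

Let $\mathrm d_k(u)$ be the distance from $u\in L$ to its $k$-th nearest other sample point. A *$k$-nearest-neighbor graph* is any graph that contains $uv$ when $\mathrm d(u,v)\le\min\{\mathrm d_k(u),\mathrm d_k(v)\}$, and contains it only when $\mathrm d(u,v)\le\max\{\mathrm d_k(u),\mathrm d_k(v)\}$. This covers both the mutual and the symmetric variants.

**Theorem 4.10** *Assume (9). There are constants $C=C(m,A)$ and $C'=C'(m,A,\beta)$ with the following property. Let $f$ be a $(\beta,c)$-smooth density and let $L$ consist of $n\ge2$ independent draws from $f$. Suppose that $C\log n\le k<n$ and $Ck\le c\varrho^{m+\beta}n$. Then, with probability at least $1-e^{-k/C}$, every $k$-nearest-neighbor graph is $(E,E)$-faithful, where*
$$E(t)=C\min\Big\{c\Big(\frac k{nt}\Big)^{\beta/m},\ c^{\frac m{m+\beta}}\Big(\frac kn\Big)^{\frac\beta{m+\beta}}\Big\}.$$
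*Suppose moreover that $f$ is $(d_1,d_2)$-separated, that $h_f\ge\lambda\ge0$, and that $n\ge C'kM$ with $M$ as in (1). Then on the same event the output is $g/2$-correct for every $\tau\in(d_1+g/4,\ d_2-g/2]$.*

**Proof.** Put $\rho(t)=(k/(nt))^{1/m}$ and $\rho_x=\rho(f(x))$. Let $Q=(8A)^{1/m}$ and $q=(6A)^{-1/m}/5000$. Define the levels $t_*\le t_0$ by
$$c\rho(t_*)^\beta=t_*,\qquad c\,(Q\rho(t_0))^\beta=t_0/4 .$$
Then $E(t)=C\min\{c\rho(t)^\beta,t_*\}$, which equals $Cc\rho(t)^\beta$ for $t\ge t_*$. We take $C\ge\max\{Q^{m+2},256Q^2\}$. Since $\rho(t_*)=(k/(cn))^{1/(m+\beta)}$, we get $Q\rho(t_0)\le\varrho$. We also get
$$E(t)\ge E(4t_0)\ge\frac{Ct_0}{64Q^2}\ge4t_0\qquad\text{for }t\le4t_0. \tag{10}$$
Let $P=f\mu$. For $x\in\mathbb F^{t_0}$ and $0<s\le Q$, both (3) and (9) apply to $B(x,s\rho_x)$. Hence
$$s^mk/(4A)\le nP(B(x,s\rho_x))\le3As^mk. \tag{11}$$

*Step 1: counting points in balls.* Choose a maximal set $Z\subseteq\mathbb F^{t_0}$ such that the balls $B(z,q\rho_z)$, $z\in Z$, are disjoint. By (11), $|Z|\le4An/(q^mk)$. Consider the event that for every $z\in Z$:

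- $B(z,q\rho_z)$ contains a sample point;
- $B(z,5000q\rho_z)$ contains at most $k$ sample points;
- $B(z,Q\rho_z)$ contains more than $k$ sample points.

By (11), the expected counts are respectively at least $q^mk/(4A)$, at most $k/2$, and at least $2k$. By Chernoff's bounds, the event fails with probability at most
$$|Z|\big(e^{-q^mk/(4A)}+e^{-k/6}+e^{-k/4}\big).$$
As $k\ge C\log n$, this is at most $e^{-k/C}$ when $C$ is large. We work on this event from now on.

Let $x\in\mathbb F^{t_0}$. By maximality, $B(x,q\rho_x)$ meets $B(z,q\rho_z)$ for some $z\in Z$. Applying (3) at a common point shows that $f(x)/f(z)$, and hence $\rho_x/\rho_z$, lies in $[1/12,12]$. So $\mathrm d(x,z)\le13q\min\{\rho_x,\rho_z\}$, and the triangle inequality gives
$$|L\cap B(x,25q\rho_x)|\ge1,\qquad|L\cap B(x,400q\rho_x)|\le k,\qquad|L\cap B(x,13Q\rho_x)|>k. \tag{12}$$

*Step 2: (F1) and (F2).* Apply Lemma 4.4 on $\mathbb Y=\mathbb F^{4t_0}$ with $\varepsilon(z)=100q\rho_z\le\rho_z$. By (3), $f(T(z))\ge f(z)/4\ge t_0$, so $\rho_{T(z)}\le4\rho_z$. By (12) at $T(z)$, the ball $D_z$ meets $L$. If $u\in L\cap D_z$, then $B(u,2\varepsilon(z))\subseteq B(z,400q\rho_z)$, so (12) gives $\mathrm d_k(u)>2\varepsilon(z)$. Thus $L\cap D_z$ is a clique. At levels $t>4t_0$, Lemmas 4.4 and 4.5 now give (F1) and (F2) with error $3c\rho(t)^\beta\le E(t)$. At lower levels both properties are trivial by (10).

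*Step 3: (F3).* Suppose that $w=h_G(u,v)>t+E(t)$. Then $w>4t_0$ by (10). By (12), every edge between vertices of value at least $w$ has length at most $13Q\rho(w)$. Lemma 4.3 gives
$$h_f(u,v)\ge w-c(13Q\rho(w))^\beta\ge w-E(w)\ge w-E(t)>t.$$
This is the contrapositive of (F3).

*Step 4: the sample size.* Let $n\ge C'kM$. If $\lambda\le g$, then $t_*\le(2/C')^{\beta/(m+\beta)}g$. If $\lambda>g$, then $c\rho(\lambda)^\beta\le(2/C')^{\beta/m}g$. In both cases $E(\lambda)\le g/4$ when $C'$ is large, and Corollary 4.7 concludes the proof. □

Take $k=\lceil C\log n\rceil$, a choice that does not depend on $f$, $\beta$, $c$, $\lambda$ or $g$. As $g\to0$ with $\beta$, $c$ and the space fixed, $O(M\log(1/g))$ points then suffice.

## 5 Optimality of the approach

The lower bounds below apply to every algorithm, even one that knows the space and the coordinates of the points. All our examples are semialgebraic functions on flat tori, hence tame, and they satisfy Definition 2.2 with strict inequalities. By Lemma 2.3, their diagrams are also separated in the sense of [8].

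### 5.1 The gap

**Theorem 5.1** *For every $\gamma<3$ there are a flat 2-torus, an $\varepsilon$-sample $L$ of it, and two $c$-Lipschitz densities that agree on $L$, such that both are $(d_1,d_2)$-separated with $d_2-d_1>\gamma c\varepsilon$, the first with one peak and the second with two.*

The idea is to let a ridge cross a valley at a very small angle. The sample then leaves the height of the pass uncertain by almost $2c\varepsilon$, and the height of a summit by almost $c\varepsilon$.

**Proof.** Let $\vartheta>0$ be small and write $z=(x,y)\in\mathbb R^2$. Let $\Sigma$ be the segment between the points $p_\pm=\pm(20\cot\vartheta,20)$. Put
$$u(z)=(2-\mathrm d(z,\Sigma))_+,\qquad u_-(z)=(12-|z-p_-|)_+,\qquad u_+(z)=(10-|z-p_+|)_+,$$
$$f_1=\max\{u,\ u_-,\ \min(u_+,9)\},\qquad f_2=\max\{\min(u,|y|),\ u_-,\ u_+\}.$$
Both functions are 1-Lipschitz. They agree outside the open unit disc around $p_+$ and the open set $U=\{|y|+\mathrm d(z,\Sigma)<2\}$. Let $\nu_1=(0,1)$ and $\nu_2=(-\sin\vartheta,\cos\vartheta)$. On $U$ we have $|\langle z,\nu_1+\nu_2\rangle|\le|y|+\mathrm d(z,\Sigma)<2$. So $U$ lies in a strip of half-width $1/\cos(\vartheta/2)$.

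Equalize the integrals by adding to one of the two functions finitely many cones of radius $1$ and height at most $1$, far from each other and from the existing supports. Place the whole picture in a large flat torus. Let $Z$ be the complement of $U$, of the open unit disc around $p_+$, and of the open bases of the added cones. Then $Z$ is compact, $f_1=f_2$ on $Z$, and every point is within $1/\cos(\vartheta/2)$ of $Z$. So $Z$ contains a finite $\varepsilon$-sample $L$ of the torus, with $\varepsilon=1/\cos(\vartheta/2)+\vartheta$.

A point where $f_1$ or $f_2$ exceeds $7$ lies on one of the two large cones, and it reaches the center of that cone without descending. We have $f_1\ge2$ on $\Sigma$, and $f_1\le9$ on the cone around $p_+$. Hence $f_1(z)-h_{f_1}(z,p_-)\le7$ for all $z$, while $f_1(p_-)=12$. On the other hand, $f_2$ vanishes on $\{y=0\}$ and far from the picture. Hence $h_{f_2}(p_-,p_+)=0$, while $f_2(p_\pm)\ge10$, and $f_2-\ell\le7$ for these two peaks.

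Both functions are thus $(7+\vartheta,10-\vartheta)$-separated, with one and two peaks respectively. Dividing them by their common integral does not change the ratio $(d_2-d_1)/(c\varepsilon)=(3-2\vartheta)/\varepsilon$, which tends to $3$ as $\vartheta\to0$. □

### 5.2 The sample size

**Theorem 5.2** *Fix $m\ge2$, $\beta\in(0,2]$, $d_1\in(0,1/4]$ and $c\ge c_0$, where $c_0$ depends only on $m$. There is $c_*=c_*(m,\beta)>0$ such that the following holds as $g\to0$, uniformly over $\lambda\in[0,1/2]$ and $n\le c_*M\log(1/g)$. Consider any algorithm, possibly randomized, that receives $n$ independent draws from $f$ and the values of $f$ at these points. There is a $(\beta,c)$-smooth density $f\ge\lambda$ on $\mathbb R^m/\mathbb Z^m$, $(d_1,d_1+g)$-separated with $K\in\{1,2\}$ peaks, on which the algorithm fails to return $K$ with probability at least $1/2-o(1)$.*

Hiding a single bump would not give the logarithm: with exact values, one sample point reveals the bump, and this happens as soon as $n\gg M$. Instead we join two hills by many ridges, each of which can be cut at many places. There are two clusters exactly when *every* ridge is cut *somewhere*. This is the and-or structure of the tribes function [5]. We analyze it by the second-moment method for mixtures [11].

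**Proof.** Throughout, $g$ is small and $d_2=d_1+g$.

*Step 1: the densities.* Write points as $(x,y)$, with $x\in[0,1)$ and $y\in\mathbb R^{m-1}/\mathbb Z^{m-1}$. Let
$$\varphi(s)=(1-s^2)_+^3,\qquad\psi(s)=\varphi(2s-1)-\varphi(2s+1).$$
Then $\psi$ is supported in $[-1,1]$, $|\psi|\le1$, $\psi(1/2)=1$ and $\int\psi=0$. Let $\chi(x)$ equal $\varphi(8x-1)$ on $[0,\frac18]$, $1$ on $[\frac18,\frac58]$, and $\varphi(8x-5)$ on $[\frac58,1)$. The two hills are given by
$$W(x)=H\varphi(8x-1)+(d_2-2g)\varphi(8x-5).$$
Put $r=(C_1g/c)^{1/\beta}$, $N=\lfloor1/(8r)\rfloor$ and $R=\lceil\sqrt N\rceil$. The constants $H$ and $C_1$ are chosen below. Let $I_1,\dots,I_N\subset[\frac14,\frac12]$ be disjoint open intervals of length $2r$, with centers $x_j$. Set $\psi_j(x)=\psi((x-x_j)/r)$ and $\psi_0=0$. Let $y_i=(3ri,0,\dots,0)$ for $1\le i\le R$. For $J\in\{0,\dots,N\}^R$, define
$$f_J(x,y)=\lambda+W(x)+3g\,\chi(x)\sum_{i=1}^R\varphi\big(|y-y_i|/r\big)\big(1-\psi_{J_i}(x)\big).$$

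The last term lies in $[0,6g]$, and its integral does not depend on $J$. Since $\int\varphi=32/35$, a single value $H\in[1,9]$ makes every $f_J$ a probability density. The gradient of the last term is $O(g/r)$ and is $O(g/r^2)$-Lipschitz. This term is therefore $(\beta,O(gr^{-\beta}))$-smooth, and so $(\beta,c/2)$-smooth for a suitable $C_1=C_1(m)$. The function $W$ is $(\beta,c/2)$-smooth when $c_0$ is large. Thus every $f_J$ is $(\beta,c)$-smooth.

*Step 2: the number of peaks.* Let $p_1=(\frac18,y_1)$ and $p_2=(\frac58,y_1)$, so that $f_J(p_1)>f_J(p_2)=\lambda+d_2+g$. From $z=(x,y)$, move the first coordinate without decreasing $W$, to $\frac58$ if $x\in[\frac12,\frac34]$ and to $\frac18$ otherwise. Then move $y$ to $y_1$. This path ends at $p_2$ or $p_1$, and along it
$$f_J\ge\lambda+W(x)\ge f_J(z)-6g>f_J(z)-d_1 .$$

Suppose that all $J_i\ne0$. A path from $p_1$ to $p_2$ with $f_J>\lambda$ avoids $\{x\ge\frac34\}$, so it crosses the slab $\{\frac14\le x\le\frac12\}$. It must do so inside one of the disjoint tubes $\{|y-y_i|<r\}$. But $f_J=\lambda$ on the section $x=x_{J_i}+r/2$ of that tube. Hence $h_{f_J}(p_1,p_2)=\lambda$, and $f_J$ is separated with the two peaks $p_1,p_2$.

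Suppose that some $J_i=0$. Following the uncut ridge $y=y_i$ shows that $h_{f_J}(p_1,p_2)\ge\lambda+3g$. Since $f_J\le\lambda+d_2+g$ for $x\in[\frac12,\frac34]$, every $z$ satisfies
$$f_J(z)-h_{f_J}(z,p_1)\le\max\{6g,\ d_2-2g\}<d_1 .$$
So $f_J$ is separated with the single peak $p_1$.

*Step 3: two priors.* Under $\Pi_2$, the $J_i$ are independent and uniform in $\{1,\dots,N\}$. Under $\Pi_1$, we draw $J$ from $\Pi_2$ and then reset one uniformly chosen coordinate to $0$. By Step 2, $f_J$ has $K$ peaks under $\Pi_K$. It suffices to show that the two resulting laws of the data are at total variation distance $o(1)$.

Since $\int\psi=0$, all the *cells* $I_j\times\{|y-y_i|<r\}$ have the same mass $w$, whatever $J$ is. Moreover $w\le(\lambda+3g)(2r)^m\le C_2/M$, with $C_2=C_2(m,\beta)$. As $\log N\sim\beta^{-1}\log(1/g)$, a small $c_*$ ensures $nw\le\frac18\log N$. A given cell is then empty with probability
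$$\pi=(1-w)^n\ge e^{-2nw}\ge N^{-1/4}.$$

Let $\mathcal A$ record which cell, if any, contains each sample point. Its law does not depend on $J$. Let $\xi_i$ be the fraction of empty cells on the $i$-th ridge. The events that two distinct cells are empty are negatively correlated, because $(1-2w)^n\le(1-w)^{2n}$. So $\xi_i$ has mean $\pi$ and variance at most $\pi/N$. By Chebyshev's inequality, all the $\xi_i$ are at least $\pi/2$, except with probability at most $4R/(N\pi)=O(N^{-1/4})$.

Condition on such an $\mathcal A$. Put $Y_i=J_i$ if $J_i\ne0$ and cell $J_i$ of ridge $i$ is occupied, and $Y_i=0$ otherwise. Then $f_J=f_Y$ outside the empty cells. So the conditional law of the points and their values depends on $J$ only through $Y$, and it is enough to compare the laws of $Y$.

Under $\Pi_2$, the $Y_i$ are independent and $Y_i=0$ with probability $\xi_i$. The likelihood ratio of the law of $Y$ under $\Pi_1$ to its law under $\Pi_2$ is
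$$\frac1R\sum_{i=1}^R\frac{\mathbf 1\{Y_i=0\}}{\xi_i}.$$
Under $\Pi_2$, this ratio has mean $1$ and variance at most $R^{-2}\sum_i\xi_i^{-1}\le2/(R\pi)=O(N^{-1/4})$. By the Cauchy–Schwarz inequality, the conditional total variation distance is $O(N^{-1/8})$. Averaging over $\mathcal A$ gives the same bound for the data. The error probabilities of any algorithm under $\Pi_1$ and $\Pi_2$ therefore sum to at least $1-O(N^{-1/8})$. □

## 6 Inexact input

Our guarantees tolerate errors in both parts of the input. If the density values are known up to $\zeta$, Corollary 4.7 shows that the required gap grows by $4\zeta$.

If the distances are known up to a factor $D\ge1$, join the pairs whose estimated distance is at most $2D\varepsilon$. The resulting graph lies between $R_{2\varepsilon}(L)$ and $R_{2D^2\varepsilon}(L)$. By Theorem 4.8 and Corollary 4.7, an $\varepsilon$-sample then resolves every gap
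$$g>(2\kappa+D^{2\beta})\,c\varepsilon^\beta+4\zeta .$$
In particular, second-order accuracy survives a constant-factor distortion of the metric.

## 7 Conclusion

We have determined the gap that persistence-based clustering needs for Lipschitz densities, and the order of the sample size it needs for densities of smoothness at most two in dimension at least two. In both respects the algorithm of [8] is optimal among all algorithms. For $\beta=1$ and $\lambda=0$, Theorem 5.2 also shows that the order $g^{-(m+1)}\log(1/g)$ cannot be lowered, so any gain in the exponent requires more than the Lipschitz condition.

Several questions remain open. The ridge construction needs $m\ge2$ and does not settle the logarithmic factor in dimension one. We have not found the best constant in the gap for $\beta\ne1$, nor treated $\beta>2$. Finally, Lemma 4.4 is not specific to degree zero, and it is natural to ask whether second-order accuracy extends to the higher homology of the clusters.
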